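# Finite Length of Bregman Proximal Sequences up to the Boundary: Entropy-Type Kernels, Diagonal Methods and a Sharp log\* Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that every bounded Bregman proximal sequence of a closed convex function on $\mathbb R^d$ has finite length when the kernel is of entropy type. This class of kernels, defined on polyhedral zones, contains the Boltzmann–Shannon, Fermi–Dirac and Hellinger kernels. The step sizes are arbitrary, the limit may lie on the boundary, and no Łojasiewicz inequality is assumed. The result extends to diagonal inexact methods under a summability condition, and to exterior penalties under Slater's condition and growth conditions on the parameters. For the Boltzmann–Shannon entropy in fixed dimension $d$, we determine the worst length of an exact sequence that starts in $[\delta,1]^d$ and stays in the unit cube: its order is $(\log^*(1/\delta))^{d-1}$.

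## 1. Introduction

Let $S\subset\mathbb R^d$ be open and convex, and let $f_0,\dots,f_m:\mathbb R^d\to\mathbb R$ be convex. Consider the program

$$(P):\quad \min\{f_0(x):x\in C\},\qquad C=\{x\in\overline S: f_i(x)\le0,\ i=1,\dots,m\}.$$

A convex kernel $h$, differentiable on the zone $S$, defines the Bregman distance [1]

$$D_h(y,x)=h(y)-h(x)-\langle\nabla h(x),y-x\rangle .$$

For $f$ in the class $\Gamma_0(\mathbb R^d)$ of proper closed convex functions, the Bregman proximal method (BPM) [2–4] generates points $x^k\in S$ by

$$\nabla h(x^{k-1})-\nabla h(x^k)\in\lambda_k\,\partial f(x^k),\qquad\lambda_k>0. \tag{1}$$

Its diagonal version (DBPM) replaces $f$ at step $k$ by an approximation $f^k$, such as a penalized objective of $(P)$. Kabbadj [5] studied DBPM as an extension of the Euclidean methods of [6, 7]. His results concern values and cluster points, and they assume that the closures of the domains of $f$ and $f^k$ lie in $S$. Yet entropic kernels are mostly used when solutions lie on the boundary of $S$.

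For the standard kernels, BPM is known to converge in the boundary case too. The classical proof gives $\sum_kD_h(x^k,x^{k-1})<\infty$, so the steps are square summable. We ask whether the steps themselves are summable, and how far the method can travel.

For $h=\frac12\|\cdot\|^2$ the answer is known. Manselli and Pucci [8] bounded the length of convex descent curves by a dimensional constant times their diameter. Daniilidis, David, Durand-Cartagena and Lemenant [9] did the same for self-contracted curves and proximal sequences. Later work treats Riemannian manifolds [10], arbitrary norms [11] and classes of metric spaces [12, 13]. These theorems concern a metric, whereas $\sqrt{D_h}$ is neither symmetric nor subadditive.

For Bregman methods near the boundary, Chen, Fan and So [14] analyze the iterates through an inequality of Kurdyka–Łojasiewicz type, and they treat definable objectives. General convex functions need not satisfy the Kurdyka–Łojasiewicz inequality [15].

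We obtain three results for the kernels of entropy type defined in Section 2.

(i) For every $f\in\Gamma_0(\mathbb R^d)$ and all step sizes, a sequence (1) satisfies

$$\sum_{k\ge1}\sqrt{D_h(x^k,x^{k-1})}\le K\,\sup_n\sqrt{D_h(x^n,x^0)}, \tag{2}$$

where $K$ depends only on the kernel. Bounded sequences therefore have finite length. For DBPM the same inequality holds with an additive error term (Theorems 1 and 2).

(ii) Suppose that $(P)$ is solvable and satisfies Slater's condition. With exact steps, step sizes bounded above and away from zero, and sufficiently fast penalty growth, the linear and quadratic penalty methods converge to a solution along a path of finite length (Theorem 3).

(iii) For the Boltzmann–Shannon entropy, the worst length of a sequence (1) that starts in $[\delta,1]^d$ and stays in the unit cube has exact order $(\log^*(1/\delta))^{d-1}$ (Theorem 4).

Here $\log^*t$ is the number of times the logarithm must be applied to $t$ to reach a value at most $1$. By (iii), the Euclidean bound of length by diameter fails for the entropy when $d\ge2$, although only by an extremely slowly growing factor.

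The idea of deducing finite length from the presence of almost aligned triples in all large sets is due to Zolotov [12] in metric spaces. We prove a version that needs neither symmetry nor a triangle inequality, and we show that entropy-type distances have such triples uniformly up to the boundary.

## 2. Preliminary

Let $I_1,\dots,I_p$ be open intervals and $a_1,\dots,a_p$ affine functions on $\mathbb R^d$, with $p\ge0$. We consider

$$S=\{x:a_i(x)\in I_i\ \text{for all }i\}\neq\emptyset,\qquad h=\psi+\sum_{i=1}^p\theta_i\circ a_i, \tag{3}$$

under the following hypotheses, in which $\kappa\ge1$.

$E_1$: Each $\theta_i$ is finite and continuous on $\overline{I_i}$ and of class $C^2$ on $I_i$, with $\theta_i''>0$.

$E_2$: $D_{\theta_i}(s,t)\le\kappa\,\theta_i''(t)(s-t)^2$ for all $s,t\in I_i$.

$E_3$: Either $\psi$ is $\mu$-strongly convex on $\mathbb R^d$ with $\kappa\mu$-Lipschitz gradient for some $\mu>0$, or $\psi=0$ and $x\mapsto(a_i(x))_i$ is injective.

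**Definition 1.** A kernel (3) satisfying $E_1$–$E_3$ is of *entropy type*.

For the entropy, $E_2$ is the familiar bound of the Kullback–Leibler divergence by the $\chi^2$ divergence.

**Example 1.** Every strongly convex kernel on $\mathbb R^d$ with Lipschitz gradient is of entropy type, with $p=0$.

**Example 2.** Let $\theta''(t)=t^{q-2}$ on $(0,\infty)$, with $0<q\le2$. Since $t+u(s-t)\ge(1-u)t$,

$$D_\theta(s,t)=(s-t)^2\int_0^1(1-u)\,\theta''(t+u(s-t))\,du\le q^{-1}\theta''(t)(s-t)^2 .$$

Taking $q=1$ gives the Boltzmann–Shannon entropy $h_1(x)=\sum_i(x_i\log x_i-x_i)$. It also gives the kernel $\sum_ia_i\log a_i$ on any nonempty line-free zone $\{a_i>0\ \text{for all }i\}$, including the Fermi–Dirac entropy.

**Example 3.** For the Hellinger kernel $\theta(t)=-\sqrt{1-t^2}$ on $(-1,1)$,

$$D_\theta(s,t)=\frac{(s-t)^2}{\sqrt{1-t^2}\,\big(1-st+\sqrt{(1-s^2)(1-t^2)}\big)}\le2\,\theta''(t)(s-t)^2,$$

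because $1-st\ge(1-t^2)/2$.

We shall use the three-point identity [4]

$$D_h(y,z)-D_h(y,x)=D_h(x,z)+\langle\nabla h(x)-\nabla h(z),y-x\rangle \tag{4}$$

and the scalar formula

$$D_\theta(s,t)=\int_t^s\theta''(u)(s-u)\,du. \tag{5}$$

By (5), $D_\theta(s,t)$ increases when either argument moves away from the other.

**Lemma 1.** *Let $h$ be of entropy type.*

*(a) On each bounded subset of $S$, $D_h(y,x)\ge c\|y-x\|^2$ for some $c>0$.*

*(b) For $y\in\overline S$, the sublevel sets of $D_h(y,\cdot)$ are bounded.*

*Proof.* Both claims are clear if $\psi$ is strongly convex. Otherwise, by injectivity, it suffices to treat one scalar kernel $\theta$ on $I$.

(a) Fix $s_1<s_0<s_2$ in $I$. If $t\ge s_0$, then $D_\theta(s_1,t)\ge D_\theta(s_1,s_0)>0$. If $t\le s_0$, then $D_\theta(s_2,t)\ge D_\theta(s_2,s_0)>0$. By $E_2$, $\theta''$ is therefore bounded away from zero on bounded subsets of $I$.

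(b) For $s<t$ in $I$, $E_2$ gives $\partial_t\log D_\theta(s,t)\ge1/(\kappa(t-s))$. Hence $D_\theta(s,t)\to\infty$ if $t\to+\infty$ in $I$, and likewise if $t\to-\infty$. Monotonicity in $s$ extends this to $s\in\overline I$. □

**Lemma 2.** *Let $h$ be of entropy type and put $\gamma=1/(8\kappa(p+1))$. There is an integer $\ell=\ell(d,p,\kappa)$ such that every list of $\ell$ points of $S$ contains three entries $z,x,y$, in this order, with*

$$\sqrt{D_h(y,z)}\ge\sqrt{D_h(y,x)}+\gamma\sqrt{D_h(x,z)}. \tag{6}$$

*Proof.* Write $D_h=D_0+\dots+D_p$ according to (3), with $D_0=D_\psi$. Partition the unit sphere into finitely many pieces of diameter at most $1/(2\kappa)$. Color each ordered pair $(z,x)$ by the following data:

- the signs, in $\{-,0,+\}$, of the numbers $a_i(x)-a_i(z)$;
- the piece containing $(x-z)/\|x-z\|$, with a separate symbol if $x=z$;
- an index $i$ maximizing $D_i(x,z)$.

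Let $b$ be the number of possible colors and put $\ell=2^b+1$. We use a pigeonhole argument in the manner of Erdős and Szekeres [16]. To each entry of the list, attach the set of colors of the pairs it forms with later entries. Two entries, $z$ before $x$, have the same set. So there is an entry $y$ after $x$ such that $(z,x)$ and $(x,y)$ have the same color.

We claim that, for each $i$,

$$D_i(y,z)-D_i(y,x)\ge\max\Big\{D_i(x,z),\ \frac1{2\kappa}\sqrt{D_i(x,z)\,D_i(y,x)}\Big\}. \tag{7}$$

Let $i\ge1$, put $\theta=\theta_i$, and let $r,s,t$ be the values of $a_i$ at $z,x,y$. These values are all equal or strictly monotone. The first case is trivial, and by reflection we may assume $r<s<t$. Put $\rho=(t-r)/(s-r)\ge1$. Since $t-u\ge\rho(s-u)$ on $[r,s]$,

$$D_\theta(t,r)-D_\theta(t,s)=\int_r^s\theta''(u)(t-u)\,du\ge\rho\,D_\theta(s,r).$$

If $u_0$ minimizes $\theta''$ on $[r,s]$, then $E_2$ and (5) give

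$$D_\theta(t,s)\le D_\theta(t,u_0)\le\kappa\,\theta''(u_0)(t-r)^2\le2\kappa\rho^2D_\theta(s,r).$$

These two inequalities imply (7).

Let $i=0$. We may assume $\psi\ne0$ and $x\neq z$. The directions of $x-z$ and $y-x$ differ by at most $1/(2\kappa)$, so

$$\langle\nabla\psi(x)-\nabla\psi(z),y-x\rangle\ge\frac\mu2\|x-z\|\,\|y-x\|\ge\frac1\kappa\sqrt{D_0(x,z)D_0(y,x)}.$$

Now (7) follows from (4).

Sum (7) over $i$. Since the two pairs have the same maximizing index,

$$D_h(y,z)-D_h(y,x)\ge\max\Big\{D_h(x,z),\ 4\gamma\sqrt{D_h(x,z)D_h(y,x)}\Big\}.$$

The right side is at least $\gamma^2D_h(x,z)+2\gamma\sqrt{D_h(x,z)D_h(y,x)}$, which proves (6). □

## 3. Analysis of the Length of Diagonal Bregman Proximal Sequences

We begin with a combinatorial statement.

**Proposition 1.** *Let $\sigma(i,n)\ge0$ be defined for integers $0\le i\le n\le N$, nonincreasing in $i$, with $\sigma(n,n)=0$. Let $0<\gamma\le1$, and call a triple $i<k<n$ aligned if*

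$$\sigma(i,n)\ge\sigma(k,n)+\gamma\,\sigma(i,k).$$

*If every set of $\ell$ indices contains an aligned triple, then*

$$\sum_{k=1}^N\sigma(k-1,k)\le(18/\gamma)^{\ell-1}\max_n\sigma(0,n).$$

*Proof.* For an integer interval $[s,t]$, put

$$L[s,t]=\sum_{s<k\le t}\sigma(k-1,k),\qquad R[s,t]=\max_{s\le n\le t}\sigma(s,n).$$

Since $\sigma$ is nonincreasing in its first argument, $R$ is monotone under inclusion.

Call a set $Y$ of indices a *frame* for a nonempty interval $A$ if its elements all come after $A$, and $Y\cup\{k\}$ contains no aligned triple for any $k\in A$. For $[s,t]\subset A$, put

$$P_Y[s,t]=\sum_{y\in Y}\big(\sigma(s,y)-\sigma(t,y)\big).$$

This quantity is nonnegative and additive over adjacent intervals.

Let $K_j=(18/\gamma)^{\ell-1-j}$. We prove by downward induction on $j$ that

$$L(A)\le K_j\big(R(A)+P_Y(A)\big) \tag{8}$$

whenever $Y$ is a frame for $A$ with $j$ elements. The case $Y=\emptyset$ is the proposition. For $j=\ell-1$ no frame exists, so there is nothing to prove.

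Assume (8) for $j+1$, and fix $A=[s_0,t_0]$ and a frame $Y$ with $j$ elements. Call $[s,t]\subset A$ *idle* if

$$P_Y[k,t]<\frac\gamma2R[k,t]\qquad\text{for all }s\le k<t .$$

*Step 1: an idle interval satisfies $L[s,t]\le8K_{j+1}R[s,t]$.* The numbers $R_k=R[k,t]$, $s\le k<t$, are positive and nonincreasing. Split $[s,t-1]$ into the intervals on which $2^{-i-1}R_s<R_k\le2^{-i}R_s$, for $i=0,1,\dots$. Let $[u,v]$ be a nonempty one, and choose $n\in(v,t]$ with $\sigma(v,n)=R_v$.

For $k\in[u,v]$ and $y\in Y$,

$$\sigma(k,y)-\sigma(n,y)\le P_Y[k,t]<\frac\gamma2R_k<\gamma R_v\le\gamma\,\sigma(k,n).$$

So $(k,n,y)$ is not aligned. Every other triple of $Y\cup\{k,n\}$ lies in $Y\cup\{k\}$ or in $Y\cup\{n\}$, and is not aligned because $k,n\in A$. Hence $Y\cup\{n\}$ is a frame for $[u,v]$.

Each of $R[u,v]$, $P_Y[u,v]$ and $\sigma(u,n)$ is at most $R_u$. The induction hypothesis gives $L[u,v]\le3K_{j+1}R_u$, and so $L[u,v+1]\le4K_{j+1}R_u$. The numbers $R_u$ sum to at most $2R_s$, which proves Step 1.

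*Step 2: decomposition of $A$.* Start with $t=t_0$. Let $s\ge s_0$ be the smallest index such that $[s,t]$ is idle; $s=t$ is allowed. If $s>s_0$, then $R[s-1,t]\le(2/\gamma)P_Y[s-1,t]$, and Step 1 gives

$$L[s-1,t]\le9K_{j+1}R[s-1,t]\le K_jP_Y[s-1,t].$$

In that case, repeat with $t$ replaced by $s-1$. The procedure ends with an idle interval starting at $s_0$, whose length is at most $K_jR(A)$. Adding these bounds gives (8). □

**Theorem 1.** *Let $h$ be of entropy type. There is a constant $K=K(d,p,\kappa)$ with the following property. If $x^k\in S$ and $e_k\ge0$ satisfy*

$$D_h(x^n,x^k)\le D_h(x^n,x^{k-1})+e_k^2\qquad(1\le k\le n), \tag{9}$$

*then*

$$\sum_{k\ge1}\sqrt{D_h(x^k,x^{k-1})}\le K\Big(\sup_n\sqrt{D_h(x^n,x^0)}+\sum_{k\ge1}e_k\Big). \tag{10}$$

*If moreover $\{x^k\}$ is bounded and $\sum_ke_k<\infty$, then $\sum_k\|x^k-x^{k-1}\|<\infty$.*

*Proof.* Put

$$\sigma(i,n)=\sqrt{D_h(x^n,x^i)}+\sum_{i<k\le n}e_k .$$

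By (9), $\sigma$ is nonincreasing in $i$. Since $\gamma\le1$, any triple given by Lemma 2 is aligned for $\sigma$. Proposition 1, applied to each initial segment, gives (10).

The function $D_h(\cdot,x^0)$ is continuous on $\overline S$, so the supremum in (10) is finite for a bounded sequence. The last claim follows from Lemma 1(a). □

We now turn to the diagonal method, under two assumptions.

(A): $h$ is of entropy type.

(B): The functions $f^k\in\Gamma_0(\mathbb R^d)$, $k\ge1$, have a common domain.

> **Algorithm 1: DBPM.**
> (1) Choose $x^0\in S$.
> (2) For $k=1,2,\dots$, choose $\lambda_k>0$ and $\varepsilon_k\ge0$, and find $x^k\in S$ such that
> $$\nabla h(x^{k-1})-\nabla h(x^k)\in\lambda_k\,\partial_{\varepsilon_k}f^k(x^k).$$

This error criterion is that of Kiwiel [17], and it is stronger than the $\varepsilon_k$-Argmin criterion of [5]. The iterates exist, for instance, when $\nabla h(S)=\mathbb R^d$ and $S$ meets the relative interior of the common domain [5, Proposition 1]. Our statements apply whenever they exist.

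For $k\ge1$, put

$$\omega_k=\sup_{n\ge k}\big[(f^{k+1}-f^k)(x^k)-(f^{k+1}-f^k)(x^n)\big],\qquad\tau_k=\sum_{j\ge k}(\varepsilon_j+\omega_j).$$

Thus $\omega_k\geq0$, and $\omega_k$ is at most the oscillation of $f^{k+1}-f^k$ on any subset of the common domain containing $x^1,x^2,\dots$.

**Theorem 2.** *Assume (A) and (B), and let $\{x^k\}$ be generated by DBPM.*

*(a) Inequality (10) holds with $e_k=\sqrt{\lambda_k\tau_k}$.*

*(b) If $\{x^k\}$ is bounded and $\sum_k\sqrt{\lambda_k\tau_k}<\infty$, then $\{x^k\}$ has finite length and converges to some $x^*\in\overline S$.*

*(c) In the situation of (b), assume also that $\sum_k\lambda_k=\infty$. Let $f\in\Gamma_0(\mathbb R^d)$ satisfy*

$$\limsup_kf^k(y)\le f(y)\le\liminf_kf^k(y^k)\quad\text{whenever }y^k\to y\text{ in }\overline S. \tag{11}$$

*Then $x^*$ minimizes $f$ on $\overline S$.*

*Proof.* The $\varepsilon_k$-subgradient inequality and (4) give

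$$\lambda_k\big(f^k(x^k)-f^k(y)-\varepsilon_k\big)\le D_h(y,x^{k-1})-D_h(y,x^k),\qquad y\in\overline S. \tag{12}$$

Taking $y=x^{k-1}$ yields $f^k(x^k)\le f^k(x^{k-1})+\varepsilon_k$. Hence, for $n\ge k\geq1$,

$$f^n(x^n)-f^k(x^k)\le\sum_{j=k}^{n-1}\big[\varepsilon_{j+1}+(f^{j+1}-f^j)(x^j)\big].$$

Subtracting $f^n(x^n)-f^k(x^n)=\sum_{j=k}^{n-1}(f^{j+1}-f^j)(x^n)$, we obtain

$$f^k(x^n)-f^k(x^k)+\varepsilon_k\le\tau_k .$$

So (12) with $y=x^n$ gives (9), and Theorem 1 proves (a) and (b).

For (c), let $y\in\overline S$ with $f(y)<\infty$. We have $\varepsilon_k\to0$ and $\sum_k\lambda_k=\infty$, so summing (12) shows that $\liminf_k(f^k(x^k)-f^k(y))\le0$. By (11), $f(x^*)\le f(y)$. □

**Corollary 1.** *Let $h$ be of entropy type and $f\in\Gamma_0(\mathbb R^d)$. Every sequence (1) satisfies (2). It has finite length if it is bounded, and in particular if $f$ attains its minimum on $\overline S$.*

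*Proof.* Here $\tau_k=0$. If $y$ minimizes $f$ on $\overline S$, then $D_h(y,x^k)$ is nonincreasing by (12), and the sequence is bounded by Lemma 1(b). □

For example, take $h=h_1$, let the domain of $f$ lie in the probability simplex, and start from the uniform distribution. The right side of (2) is then at most $K\sqrt{\log d}$, whatever $f$ and the step sizes.

**Remarks 1.**

(i) Only (12) was used. Bregman proximal gradient steps for convex composite problems satisfy (12) with $\varepsilon_k=0$ when the smooth part is $L$-smooth relative to a Legendre kernel $h$ and $\lambda_k\le1/L$ [18, Lemma 5]. For Legendre kernels of entropy type, Corollary 1 therefore covers these explicit methods, including entropic mirror descent.

(ii) Let $h$ be $C^2$ on $S$ and of entropy type, and let $f$ be convex and $C^1$. Along the flow $\frac d{dt}\nabla h(x)=-\nabla f(x)$, the value $f(x)$ is nonincreasing and $\frac d{dt}D_h(y,x)\le f(y)-f(x)$. Every sampling of a trajectory thus satisfies (9) with $e_k=0$. Refining the sampling in (10) shows that bounded trajectories have finite length in the metric $\nabla^2h$.

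## 4. Coupling with Exterior Penalties

For $s\in\{1,2\}$ and a positive nondecreasing sequence $\{r_k\}$, put

$$\varphi_s=\sum_{i=1}^m(f_i^+)^s,\qquad f^k=f_0+r_k\varphi_s,\qquad f_i^+=\max\{f_i,0\}.$$

We assume the following.

(A′): $h$ is of entropy type, $\varepsilon_k=0$, and $0<\underline\lambda\le\lambda_k\le\overline\lambda$.

(B′): $(P)$ has a solution, and there are $\bar x\in\overline S$ and $\eta>0$ with $f_i(\bar x)\le-\eta$ for $i=1,\dots,m$.

**Theorem 3.** *Assume (A′), (B′) and one of the following conditions:*

*(i) $s=1$ and $\sum_k1/r_k<\infty$;*

*(ii) $s=2$, $r_{k+1}=O(r_k)$, and $r_k\ge ck^\alpha$ for some $c>0$ and $\alpha>4$.*

*Then every sequence generated by DBPM has finite length and converges to a solution of $(P)$. In case (i), the iterates are eventually feasible.*

*Proof.* Let $z$ solve $(P)$. Slater's condition gives multipliers $\pi_i^*\ge0$ such that $f_0+\sum_i\pi_i^*f_i\ge f_0(z)$ on $\overline S$. Hence, in both cases and for large $k$,

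$$f^k\ge f^k(z)-\frac{\|\pi^*\|^2}{4r_k}\quad\text{on }\overline S .$$

By (12) and $\sum_k1/r_k<\infty$, the numbers $D_h(z,x^k)$ are bounded. So $\{x^k\}$ is bounded by Lemma 1(b).

Put $v^k=(\nabla h(x^{k-1})-\nabla h(x^k))/\lambda_k\in\partial f^k(x^k)$. Subdifferential calculus gives

$$v^k=v_0^k+\sum_{i=1}^m\pi_i^kv_i^k,\qquad v_i^k\in\partial f_i(x^k),\quad\pi_i^k\ge0,$$

where $\pi_i^k=0$ if $f_i(x^k)<0$, and $\pi_i^k=s\,r_kf_i(x^k)^{s-1}$ if $f_i(x^k)>0$. By (4) and convexity,

$$D_h(\bar x,x^k)-D_h(\bar x,x^{k-1})\le\lambda_k\langle v^k,\bar x-x^k\rangle\le\lambda_k\Big(f_0(\bar x)-f_0(x^k)-\eta\sum_i\pi_i^k\Big).$$

Summing these inequalities gives $\sum_i\pi_i^k=O(k)$. Also, since $\varphi_s\ge0$,

$$\omega_k\le(r_{k+1}-r_k)\,\varphi_s(x^k).$$

In case (i), monotonicity and summability of $1/r_k$ imply $r_k/k\to\infty$. So $\pi_i^k=r_k$ is impossible for large $k$. The iterates are then feasible, and $\tau_k=0$.

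In case (ii), $\varphi_2(x^k)=O(k^2r_k^{-2})=O(r_k^{2/\alpha-2})$. Since $r_{k+1}=O(r_k)$,

$$\tau_k=O\Big(\int_{r_k}^\infty r^{2/\alpha-2}\,dr\Big)=O(k^{2-\alpha}).$$

In both cases $\sum_k\sqrt{\lambda_k\tau_k}<\infty$. Condition (11) holds for the function equal to $f_0$ on $C$ and to $+\infty$ elsewhere, so Theorem 2 applies. □

Condition (i) is the penalty growth assumed in [5, Theorem 3]. Condition (ii) includes the choice $r_k=2^k$ of [5, Section 5].

## 5. Examples and Sharpness

### 5.1. The Boltzmann–Shannon entropy

Here $h=h_1$ and $\theta(t)=t\log t-t$. Let $H(x,y)=\|\sqrt x-\sqrt y\|$ be the Hellinger distance, with roots taken coordinatewise. The inequality $\log u\ge1-1/u$ gives $H(x,y)^2\le D_h(y,x)$. On the unit cube, $\|x-y\|\le2H(x,y)$.

**Theorem 4.** *For each $d\ge1$ there are constants $c_d,K_d>0$ such that the following holds for $0<\delta\le1/3$.*

*(a) Every sequence (1) that starts in $[\delta,1]^d$ and stays in $(0,1]^d$ satisfies*

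$$\sum_kH(x^k,x^{k-1})\le K_d\big(\log^*(1/\delta)\big)^{d-1}.$$

*(b) There is such a sequence, with $f$ finite, convex and piecewise affine and with $\lambda_k=1$ for all $k$, such that*

$$\sum_k\|x^k-x^{k-1}\|\ge c_d\big(\log^*(1/\delta)\big)^{d-1}.$$

*Proof of (a).* It suffices to treat a finite initial segment. By (9) with $e_k=0$, $D_h(x^n,x^i)$ is nonincreasing in $i\le n$, and subsequences inherit this property. In particular,

$$D_h(x^n,x^i)\le D_h(x^n,x^0)\le\Delta:=d\log(1/\delta)\qquad(i\le n).$$

*Step 1: reduction to one scale.* Fix $j\ge0$ and put $M=2^{-j}$. Say that a step has *class* $j$ if the larger of the sup norms of its endpoints lies in $(M/2,M]$. Such a step has $H$-length at most $\sqrt{dM}$, and it has an endpoint with index in

$$J=\{k:M/2<\|x^k\|_\infty\le M\}.$$

Between consecutive elements $i<n$ of $J$ there are at most two steps of class $j$. Each has $H$-length at most $2\sqrt{D_h(x^n,x^i)}$, because $H(x^k,x^n)^2\le D_h(x^n,x^i)$ for $i\le k\le n$. At most two further steps of class $j$ lie outside these intervals.

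List the points $x^k/M$, $k\in J$, as $y^0,y^1,\dots$. Since $D_h$ is homogeneous of degree one, the steps of class $j$ have total $H$-length at most

$$2\sqrt{dM}+4\sqrt M\,\sum_{b\ge1}\min\Big\{\sqrt{D_h(y^b,y^{b-1})},\sqrt d\Big\}. \tag{13}$$

Cut $\{y^b\}$ into consecutive blocks as follows. If a block starts at $y^a$, the next one starts at the first later $y^b$ with $D_h(y^b,y^a)>d$. By Theorem 1, each block, together with the step leaving it, contributes at most $(K+1)\sqrt d$ to the sum in (13).

*Step 2: counting the blocks.* Let $z^0,z^1,\dots$ be the first points of the blocks. For $a<b$ we have $D_h(z^b,z^a)\ge D_h(z^b,z^{b-1})>d$. So $D_\theta(z_i^b,z_i^a)>1$ for some $i$, and we call $(a,b)$ a *rise* in coordinate $i$.

For $s,t\in(0,1]$ with $s\le t$, we have $D_\theta(s,t)\le t\le1$. Hence $D_\theta(s,t)>1$ forces $s>t$, and then

$$s/t>e^{1/s}. \tag{14}$$

Let $\nu_i(a)$ be the largest number of successive rises in coordinate $i$ in a chain starting at $a$. A rise $(a,b)$ in coordinate $i$ implies $\nu_i(a)>\nu_i(b)$. So the vectors $(\nu_1(a),\dots,\nu_d(a))$ are distinct. Each has a zero entry, because some coordinate of $z^a$ exceeds $1/2$ and cannot rise, by (14).

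Consider a chain of $\nu\ge1$ rises with values $t_0<\dots<t_\nu\le1$, and put $w_u=t_\nu/t_u$. Then $w_\nu=1$, and (14) gives

$$w_u\ge t_{u+1}/t_u>e^{1/t_{u+1}}\ge e^{w_{u+1}}.$$

Moreover,

$$2^j\Delta\ge D_\theta(t_\nu,t_0)\ge t_\nu\log(t_1/t_0)-1\ge w_1-1 .$$

Thus $\nu\le1+\log^*(2^j\Delta+1)$, and the number of blocks is at most

$$d\,\big(2+\log^*(2^j\Delta+1)\big)^{d-1}.$$

Finally, $\log^*(2t)\le1+\log^*t$, so $\log^*(2^j\Delta+1)\le j+\log^*(1/\delta)+O_d(1)$. Since $\sqrt M=2^{-j/2}$, summing (13) over $j$ proves (a). □

*Proof of (b).* Call $z^0,\dots,z^n\in(0,1]^d$ *admissible* if some finite convex function $F$ satisfies

$$\log z^{k-1}-\log z^k\in\partial F(z^k),\qquad1\le k\le n.$$

We may take $F$ to be the maximum of the corresponding $n$ supporting affine functions. The values $F(z^k)$ are nonincreasing. So BPM with $f=\max\{F,F(z^n)\}$ and $\lambda_k=1$ follows the sequence and then stays at $z^n$.

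Fix an integer $N\ge1$. By induction on $d$, we construct an admissible sequence in a cube $[\eta,1]^d$, of length at least $N^{d-1}/2$, such that

$$\eta\le1/e,\qquad n+1\le1/\eta,\qquad\log^*(1/\eta)\le(d-1)N+O_d(1). \tag{15}$$

For $d=1$, take the two points $1/e$ and $1$, with $F(z)=-z$.

Suppose that the sequence is given in dimension $d$. We add a coordinate that allows it to be run $N$ times. Put

$$M=2d\log(1/\eta),\qquad w=\log z^n-\log z^0,\qquad A(z)=F(z^0)+\langle w,z-z^0\rangle .$$

All slopes of $F$ and $A$ have sup norm at most $\log(1/\eta)$. Hence $A\le F+M$ on the unit cube.

Set $t_N=1$ and, for $j=N-1,\dots,0$,

$$G_j=4M/t_{j+1},\qquad t_j=t_{j+1}\,e^{-(n+1/2)G_j}.$$

Then $G_j\ge8$, and $G_{j+1}\le G_j/4$ for $j\le N-2$. Let $\phi$ be a convex piecewise affine function on $\mathbb R$ with slope $-G_j$ on $[t_j,t_{j+1}]$ and slope $0$ on $[1,\infty)$.

The new sequence consists of the runs

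$$(t_je^{kG_j},z^k),\quad k=0,\dots,n,$$

for $j=0,\dots,N-1$, followed by $(1,z^0)$. Its first coordinate at least doubles at each step. Define the affine functions

$$B_j(t,z)=\phi(t_{j+1})-\tfrac12G_j(t-t_{j+1})+A(z).$$

If $t\le t_{j+1}/2$ or $t\ge2t_{j+1}$, the slopes of $\phi$ on the two sides of $t_{j+1}$ give

$$\phi(t)-\phi(t_{j+1})+\tfrac12G_j(t-t_{j+1})\ge\tfrac14G_jt_{j+1}=M.$$

So $B_j(t,z)\le\phi(t)+F(z)$ at every point of the new sequence, with equality at $(t_{j+1},z^0)$. Therefore

$$\widetilde F(t,z)=\max\{\phi(t)+F(z),\,B_0(t,z),\dots,B_{N-1}(t,z)\}$$

equals $\phi(t)+F(z)$ at all these points.

A step within run $j$ requires the subgradient $(-G_j,\log z^{k-1}-\log z^k)$, which $\phi(t)+F(z)$ supplies. The step that follows run $j$ requires $(-G_j/2,w)$, which $B_j$ supplies. The new sequence is thus admissible, and it is at least $N$ times as long as the old one.

It has $n'=N(n+1)$ steps, and $1/t_0\ge2^{n'}\ge n'+1$. Also $t_0\le e^{-4M}\le\eta$, so it lies in $[t_0,1]^{d+1}$. To estimate $t_0$, put $U_j=8M(n+1)/t_j$. Then

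$$U_j\le U_{j+1}e^{U_{j+1}/2}\le e^{U_{j+1}},\qquad U_N\le16d/\eta^2 .$$

Hence $\log^*(1/t_0)\le N+\log^*(1/\eta)+O_d(1)$, which completes the induction.

For $d\ge2$ and $\log^*(1/\delta)$ large, (15) allows a choice of $N$ proportional to $\log^*(1/\delta)$ with $\eta\ge\delta$. In the remaining cases, use the one-dimensional example with the other coordinates equal to $1$, and decrease $c_d$. □

### 5.2. Power kernels

The range of exponents in Example 2 cannot be enlarged.

**Proposition 2.** *Let $d\ge2$, $q\in\mathbb R$, and $h(x)=\sum_i\theta(x_i)$ on $(0,\infty)^d$ with $\theta''(t)=t^{q-2}$. All bounded sequences (1), for all $f\in\Gamma_0(\mathbb R^d)$ and all step sizes, have finite Euclidean length if and only if $0<q\le2$.*

*Proof.* Sufficiency is Corollary 1. For necessity we may take $d=2$. We interpolate with rapidly decreasing slopes, a device familiar from [15, 19].

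Let $\{x^k\}\subset(0,\infty)^2$ be bounded, put $g^k=\nabla h(x^k)-\nabla h(x^{k-1})$, and suppose that

$$b_k:=\inf_{n>k}\langle g^k,x^n-x^k\rangle>0\quad\text{for all }k. \tag{16}$$

Put $A_k(x)=\lambda_k^{-1}(b_k-\langle g^k,x-x^k\rangle)$. Choose the $\lambda_k$ successively so large that $A_k$ is $1$-Lipschitz and is at most $\min_{j<k}b_j/\lambda_j$ at all points of the sequence. Then $f=\sup_kA_k$ is finite and convex, and $f(x^n)=A_n(x^n)$ for each $n$. So (1) holds. It remains to find sequences of infinite length that satisfy (16).

If $q>2$, choose $0<\beta<q/2-1$ and put

$$x^k=\big((2+(-1)^k)/k,\ 2-k^{-\beta}\big).$$

The second coordinate contributes at least $ck^{-2\beta-2}$ to (16), for some $c>0$, and the first contributes $O(k^{-q})$. So (16) holds once finitely many terms are discarded.

If $q\le0$, put $x^k=(1+(-1)^k\eta,\ 2^{-k})$. The second coordinate contributes at least $1/4$, and the first contributes $O(\eta^2)$. So (16) holds for small $\eta>0$.

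In both cases the first coordinate has infinite variation. □

## 6. Conclusion

For kernels of entropy type, convexity alone forces bounded Bregman proximal sequences to have finite length, including at the boundary. The main cases are as follows.

(i) For $h=\frac12\|\cdot\|^2$, Corollary 1 recovers the bound for proximal sequences in [9], with a larger constant.

(ii) For the Boltzmann–Shannon, Fermi–Dirac and Hellinger kernels, it gives finite length for every convex objective that attains its minimum on $\overline S$.

(iii) For varying objectives, Theorems 2 and 3 give finite length for diagonal and penalty methods of the kind studied in [5], under the stated conditions on the parameters.

(iv) For $h_1$ on the unit cube, the worst-case dependence on the starting point is exactly $(\log^*(1/\delta))^{d-1}$, up to constants depending on $d$.

The results have limits. The zones are polyhedral, so matrix entropies are not covered. The weaker $\varepsilon_k$-Argmin criterion of [5] is not treated. The constant $K$ comes from a pigeonhole argument and is very large. We do not claim that the error condition of Theorem 2 or the exponent $4$ in Theorem 3 is optimal.
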